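# A Sharp Trade-off between Rank Inaccuracy and Variance Inflation in Producer-Side Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A producer-side experiment merges a control ranking and a treatment ranking into one list. Wang and Ba (2023) gave a merging rule that makes the two groups comparable in expectation. We ask whether this guarantee can be extended to the usual producer-level standard errors, and at what cost. We consider one list of $n$ items, with $n$ a large power of two. Each producer owns one item, producers are assigned independently with fixed probabilities, and consumers see the top $m$ spots, where $m$ is unknown to the design.

Under the Wang–Ba design, the usual test can reject with probability tending to one when both the true effect and the expected readout difference are exactly zero. Every merging rule faces a related limit. Suppose its worst-case mean squared rank displacement is $\mathcal I$, and the variance of the readout difference is always at most $\kappa\ge1$ times the expected usual estimate. Then $\kappa\mathcal I=\Omega(n^{3/2})$. For outcomes averaged over many sessions, we attain this bound with consistent and monotonic designs, for every $\kappa$ between a constant and $\sqrt n/\log^3 n$. Comparable means thus cost a worst-case squared displacement of order $n$, while standard errors that are conservative up to a constant factor cost order $n^{3/2}$.

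## 1 Introduction

An online recommender system ranks items supplied by *producers*, such as sellers or creators, and shows them to *consumers*. To learn how a new ranking model affects producers, a platform randomizes the producers into a control group and a treatment group. Each item should then occupy the spot that its own group's model would give it if that model ranked everything. Two items may claim the same spot, so the platform needs a rule for merging the two rankings.

Wang and Ba (2023) proposed two principles for such a rule, consistency and monotonicity, and found tie-breaking probabilities that satisfy both. Their results concern the *expected* experiment readouts. A launch decision also needs a standard error, and the usual one treats producers as independent.

That standard error can fail badly. The number of items claiming the top $m$ spots can fluctuate by about $\sqrt n$, and some items must absorb the surplus or shortfall. If these items all lie within $w$ spots of the cutoff, their outcomes move together. They contribute order $n$ to the variance but only order $w$ to its estimate. Spreading the burden over a wider window requires moving items farther from the spots they claim.

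We turn this observation into a lower bound for all designs and show that the bound is sharp in order. For worst-case rankers, and in the setting of the abstract, the results are as follows.

| Design | Mean squared displacement | Variance inflation |
|---|---|---|
| Any order-preserving design, including Wang–Ba | $\Theta(n)$ | $\Omega(\sqrt n)$ |
| Any design | $\mathcal I$ | $\Omega(n^{3/2}/\mathcal I)$ |
| Section 5, for $1\le K\le\sqrt n/\log^3n$ | $O(n^{3/2}/K)$ | $O(K)$ |

The first two rows hold for any number of sessions. The third concerns long-run outcomes.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the lower bounds, and Section 5 gives the matching design. Section 6 presents a false-positive example for the Wang–Ba design, and Section 7 concludes. Proofs are in the appendices.

## 2 Existing Methods and Their Guarantees

### 2.1 Counterfactual Interleaving Designs

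Ha-Thuc et al. (2020) merged counterfactual rankings while keeping both groups small, so that conflicts are rare. Nandy et al. (2021) allowed groups of any size. They introduced the mean squared displacement as a measure of *inaccuracy* and showed that sorting items by their claimed spots minimizes it. They also bounded the variance of a single item's position. Wang and Ba (2023) kept this sorting and chose the tie-breaking probabilities so that the two groups receive the same convoluted attention.

We call all such designs *order-preserving*. Zhu et al. (2024) showed that feedback loops can bias them. Our model has no feedback, and the difficulty comes from merging alone.

### 2.2 Standard Errors under Interference

It is known that interference can invalidate conventional variance estimators. Sävje, Aronow and Hudgens (2021) show this for general interference and propose inflated estimators. Johari, Li, Murthy and Weintraub (2024) study customer-randomized experiments with limited inventory. They prove that the naive test controls false positives for sign-consistent treatments, and show numerically that it can fail otherwise. Cheng, Chen, Gao and Si (2027) characterize valid interleaving tests for assortments shown to independent consumers.

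In a producer-side experiment, the experimenter chooses the interference by choosing the merging rule. We are not aware of an earlier bound on variance inflation over all merging rules, or of a rule designed to control it.

## 3 Notations and Concepts

### 3.1 Designs and Readouts

There are $n$ items, each with its own producer, and $n$ spots $[n]=\{1,\dots,n\}$. Throughout, $n$ is a sufficiently large power of two. The rankers $R_0$ and $R_1$ are bijections from items to spots. The assignments $Z_d\in\{0,1\}$ are independent, with $\mathbb P(Z_d=k)=p_k$. We fix $p=\min(p_0,p_1)>0$. The positive constants $c$ and $C$ depend only on $p$ and may change from line to line.

Item $d$ *claims* the spot $R_*(d)=R_{Z_d}(d)$. A *design* maps $(R_0,R_1,Z)$ to a distribution over rankings $R$. Its convolution kernel $\pi^k_j$ is the law of $R(d)$ given $Z_d=k$, where $d$ is the item with $R_k(d)=j$. Following Wang and Ba, a design is *consistent* if $\pi^0_j=\pi^1_j$ for all $j$. It is *monotonic* if $\pi^k_j$ is stochastically non-decreasing in $j$.

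The list is served in $T$ sessions. The assignment stays fixed, and the ranking is drawn afresh in each session. Let $M_d(s)$ be the fraction of sessions in which $d$ occupies spot $s$. For $T=\infty$, which we call *long-run outcomes*, $M_d(s)=\mathbb P(R(d)=s\mid Z)$. Given utilities $u(d)\ge0$ and a non-increasing attention function $h\ge0$, the outcome of producer $d$ is
$$Y_d=u(d)\sum_s M_d(s)h(s).$$
The design knows neither $u$ nor $h$. Unless stated otherwise, $h$ is a *cutoff*, $h(s)=\mathbf 1\{s\le m\}$, as when only $m$ items are displayed.

Put $W_d=Z_d/p_1-(1-Z_d)/p_0$. The difference of the two experiment readouts and its usual variance estimate are
$$\hat\tau=\sum_dW_dY_d,\qquad \hat V=\sum_dW_d^2Y_d^2 .$$
Without interference the summands are independent, so $\operatorname{Var}\hat\tau\le\mathbb E\hat V$. Centering the outcomes within each group only decreases $\hat V$, so our negative results also apply to the centered estimate.

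### 3.2 Inaccuracy and Variance Inflation

For a design and a pair of rankers, define the *inaccuracy* (Nandy et al., 2021) and the *variance inflation* by
$$\mathcal I=\frac1n\sum_d\mathbb E\big(R(d)-R_*(d)\big)^2,\qquad \kappa=\max\Big\{1,\ \sup_{m,u}\frac{\operatorname{Var}\hat\tau}{\mathbb E\hat V}\Big\}.$$
The supremum is over all cutoffs and utilities with $\mathbb E\hat V>0$.

The *excess demand* for the top $s$ spots is
$$F(s)=\#\{d:R_*(d)\le s\}-s=\sum_{R_1(d)\le s}(Z_d-p_1)-\sum_{R_0(d)\le s}(Z_d-p_1).$$
It has mean zero, and $F(0)=F(n)=0$. Each of the two sums is a random walk in $s$. The maximal inequalities of Doob and Hoeffding therefore give
$$\mathbb E\max_sF(s)^2\le4n,\qquad \mathbb P\big(\max_s|F(s)|>y\big)\le4e^{-y^2/(2n)}.\tag{1}$$
An order-preserving design puts an item claiming spot $j$ at $j+F(j-1)$ or $j+F(j-1)+1$. By (1), every such design has $\mathcal I\le Cn$.

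## 4 Limits That Apply to Every Design

We use the *half rotation*, in which $R_1(d)\equiv R_0(d)+n/2\pmod n$. This is the pair of rankers in Section 6.1 of Wang and Ba (2023), extended to length $n$. The results of this section hold for every design, consistent or not, and for every $T\in\{1,2,\dots,\infty\}$.

The first step shows that an accurate design must pass the excess demand on to the readouts of a few producers.

**Lemma 1.** *For the half rotation and any integer $1\le w\le n/4$, there are a cutoff $m\in[n/4,3n/4]$ and disjoint sets $S_0,S_1$ of $2w$ items each with the following property. If $\hat\tau^k$ denotes the readout difference for $u=\mathbf 1_{S_k}$, then*
$$p_0\hat\tau^0-p_1\hat\tau^1=F(m)+\xi,\qquad \mathbb E|\xi-\mathbb E\xi|\le\frac{\sqrt{2w}+4\mathcal I/w}{p}.$$

Appendix A proves the lemma. Since $F(m)$ fluctuates on the scale $\sqrt n$, taking $w$ of order $\mathcal I/\sqrt n$ gives the lower bound.

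**Theorem 1.** *For the half rotation, every design has $\mathcal I\ge cn$ and*
$$\kappa\,\mathcal I\ge c\,n^{3/2}.$$
*More precisely, if $\mathcal I\le cn^{3/2}$, there are a cutoff and utilities $u\in\{0,1\}^n$ for which $\operatorname{Var}\hat\tau\ge cn$, while $\hat V\le C\sum_du(d)^2\le C\mathcal I/\sqrt n$ for every realization.*

In particular, no choice of tie-breaking probabilities brings the worst-case inflation of an order-preserving design below order $\sqrt n$. The next theorem shows that the failure affects coverage as well as variance.

**Theorem 2.** *Consider any sequence of designs with $\mathcal I=o(n^{3/2})$ on the half rotation, and fix $z>0$. Let $\tau^\circ(m,u)$ be any non-random target, such as the true effect or $\mathbb E\hat\tau$. Then*
$$\inf_{m,\ u\in[0,1]^n}\mathbb P\Big(|\hat\tau-\tau^\circ(m,u)|\le z\sqrt{\hat V}\Big)\longrightarrow0 .$$

Thus multiplying the usual standard error by a constant cannot repair any such design. Appendix B proves both theorems.

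## 5 A Design That Attains the Lower Bound

We now take $T=\infty$, arbitrary rankers, and $1\le K\le\sqrt n/\log^3n$. Most items will be shuffled within short intervals, and occasional longer moves will absorb the excess demand. Multiscale transport goes back at least to Ajtai, Komlós and Tusnády (1984), and Step 1 is a truncated form of the classical midpoint (Faber–Schauder) expansion.

Two further requirements shape the construction. First, only downward moves are used to carry excess demand between blocks. Otherwise, rarely displayed items would be promoted together while contributing little to $\hat V$. Second, the kernels must be exactly consistent.

**Parameters.** Let $w$ be the power of two in $(n/(2K),n/K]$, and put $\lambda=w/\sqrt n\ge\frac12\log^3n$. For $0\le t\le J=\lfloor\frac12\log_2\lambda\rfloor$, set
$$L_t=2^{-t}w,\qquad G_t=4\cdot2^{t/2}\sqrt n,\qquad \eta_t=4G_t/L_t,\qquad \ell=L_J .$$
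Let $\Lambda_t$ be the set of multiples of $L_t$ in $[0,n]$. The intervals $(b-L_t,b]$ with $0<b\in\Lambda_t$ are the *level-$t$ blocks*. The level-$J$ blocks are called *cells*.

For a cell $B$, let $b_t$ be the right endpoint of the level-$t$ block containing it. Let $B_t^-$ and $B_t^+$ be the level-$t$ blocks just before and just after that block. Where a neighbor is missing, use the block itself. Write $U_A$ for the uniform distribution on a set $A$ of spots, and $\mathbf 1$ for the all-ones vector.

Let $\ell\nu_B$ be the number of items claiming a spot in $B$, so that $0\le\nu_B\le2$. Put $\|F\|=\max_{b\in\Lambda_J}|F(b)|$, and call the assignment *regular* if $2\|F\|\le G_J$.

**Step 1: Split the excess demand across scales.** Let $f_{-1}=0$. Define $f_t$ to be linear between consecutive points of $\Lambda_t$, with values at $b\in\Lambda_t$ given by
$$f_t(b)=\max\{F(b),\,f_{t-1}(b)-G_t\}\quad(t<J),\qquad f_J(b)=F(b).$$
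Put $\psi_t=f_t-f_{t-1}-\mathbb E(f_t-f_{t-1})$.

**Step 2: Perturb a fixed kernel.** With $\theta=1-2\sum_t\eta_t-n^{-2}$, define
$$\pi_B=\theta U_B+\sum_t\eta_t\big(U_{B_t^-}+U_{B_t^+}\big)+n^{-2}U_{[n]},\tag{2}$$
$$\Gamma_B=\pi_B+(\nu_B-1)U_B+\sum_t\frac{\psi_t(b_t)}{L_t}\big(U_{B_t^+}-U_B\big).\tag{3}$$

**Step 3: Handle irregular assignments.** Let
$$\omega=\frac1n\Big(2\cdot\mathbf 1-\sum_B\ell\nu_B\pi_B\Big),\qquad \rho'_B=\frac{\pi_B+\omega}2,\qquad D_B=\frac{\mathbb E[(\Gamma_B-\nu_B\rho'_B)\mathbf 1\{\text{irregular}\}]}{\mathbb P(\text{regular})}.$$
Set $\rho_B=(\Gamma_B+D_B)/\nu_B$ if the assignment is regular, and $\rho_B=\rho'_B$ otherwise.

**Step 4: Equalize the two groups.** A *potential claim* is a pair $x=(d,k)$. It lies at spot $R_k(d)$ and is *active* if $Z_d=k$, which has probability $p_x=p_k$. For $x$ in cell $B$, put $\beta_x=\pi_B-\mathbb E[\rho_B\mid x\text{ active}]$. Give the item of an active claim $x$ the position distribution
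$$M_x=\rho_B+\frac1\ell\sum_{x'\in B,\ x'\text{ active}}(\beta_x-\beta_{x'}).\tag{4}$$
We will show that these rows form a doubly stochastic matrix. By the Birkhoff–von Neumann theorem, they are then the marginals of a random ranking, and we serve that ranking.

**Theorem 3.** *Let $T=\infty$ and $1\le K\le\sqrt n/\log^3n$. For every pair of rankers, Steps 1–4 define a design with the following properties.*

1. *It is consistent and monotonic, with $\pi^0_j=\pi^1_j=\pi_B$ for all $j\in B$.*
2. *It has $\mathcal I\le Cn^{3/2}/K$ and $\kappa\le CK$.*
3. *Fix a cutoff and utilities, and put $a_{(d,k)}=\mathbb E[Y_d\mid Z_d=k]/p_k$. If $\max_xa_x^2\le\epsilon\sum_xa_x^2$, then for every $z>0$,*
$$\mathbb P\Big(|\hat\tau-\mathbb E\hat\tau|>z\sqrt{K\hat V}\Big)\le C/z^2+C\epsilon .$$

The proof is in Appendix C. The condition in part 3 says that no single producer dominates the metric. Combining Theorems 1 and 3 determines the trade-off.

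**Corollary 1.** *Let $T=\infty$ and $C\le K\le\sqrt n/\log^3n$. Among designs with $\kappa\le K$ for all pairs of rankers, the smallest worst-case inaccuracy is $\Theta(n^{3/2}/K)$. The same holds if the designs must also be consistent and monotonic.*

## 6 Example

A test could reject a true null merely because the readouts are biased. In the following example the Wang–Ba design has no bias, so the failure is due to the standard error.

Take the half rotation and the cutoff $m=n/2$. Let $r$ be an integer with $r\to\infty$ and $r=o(\sqrt n)$. Set $u(d)=1$ for the $2r$ items with $m-r<R_1(d)\le m+r$, and $u(d)=0$ for all other items. Each ranker displays exactly $r$ of these $2r$ items, so the true effect is zero.

**Proposition 1.** *In this example, the Wang–Ba design has $\mathbb E\hat\tau=0$ for every $T$. Nevertheless, for every fixed $z>0$,*
$$\mathbb P\big(\hat\tau>z\sqrt{\hat V}\big)\to\tfrac12,\qquad \mathbb P\big(\hat\tau<-z\sqrt{\hat V}\big)\to\tfrac12 .$$

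Appendix D gives the proof. With probability tending to one, the experiment reports a significant win or a significant loss. The direction is decided by the assignments of producers who contribute nothing to the metric, and collecting more sessions does not help.

This does not contradict the theorems of Wang and Ba, which concern expectations. Their simulations redraw the assignment in each replication, whereas a deployed experiment draws it once.

## 7 Conclusions

Consistency and monotonicity are available at the least possible order of worst-case inaccuracy, namely $n$. Keeping the usual variance estimate conservative up to a constant requires inaccuracy of order $n^{3/2}$, and for long-run outcomes this suffices. In root mean square, the displacement must grow from $n^{1/2}$ to $n^{3/4}$ spots. A platform that keeps an order-preserving design therefore cannot rely on the usual standard errors in general.

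The positive result has the following limits.

- It concerns long-run outcomes for one list with cutoff attention, and its constants are not optimized.
- The intervals in Theorem 3 cover $\mathbb E\hat\tau$, which reflects convoluted attention and need not equal the true effect.
- The design may move items even when no claims conflict, so it does not follow Rules 1 and 2 of Wang and Ba. Rule 1 is restored by serving $R_0$ whenever $R_0=R_1$.
- We make no claim about computing the expectations in Steps 1–4 efficiently.

## Appendix A. Proof of Lemma 1

For a cutoff $m$, put $\delta_d=M_d([m])-\mathbf 1\{R_*(d)\le m\}$. Exactly $m$ items are displayed in each session, so
$$\sum_d\delta_d=-F(m).\tag{5}$$
Call $d$ *near* if $R_*(d)\in(m-w,m+w]$, and *far* otherwise. Let $\Phi_m=\sum_{d\text{ far}}|\delta_d|$.

An item that claims spot $j$ and is served at spot $s$ crosses $|s-j|$ cutoffs. If it is far from one of them, then $|s-j|>w$. Hence
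$$\sum_m\mathbb E\Phi_m\le\sum_d\mathbb E\big[|R(d)-R_*(d)|\,\mathbf 1\{|R(d)-R_*(d)|>w\}\big]\le\frac{n\mathcal I}{w}.$$
Choose $m\in[n/4,3n/4]$ with $\mathbb E\Phi_m\le2\mathcal I/w$, and let $S_k=\{d:R_k(d)\in(m-w,m+w]\}$. These sets are disjoint, because the two ranks of an item differ by $n/2>2w-1$.

Put $\tau^k_*=\sum_{d\in S_k}W_d\mathbf 1\{R_*(d)\le m\}$. Its summands are independent, so its standard deviation is at most $\sqrt{2w}/p$. Also, $\hat\tau^k-\tau_*^k=\sum_{d\in S_k}W_d\delta_d$.

An item is near exactly when it lies in $S_{Z_d}$. In the combination $p_1(\hat\tau^1-\tau^1_*)-p_0(\hat\tau^0-\tau^0_*)$, the coefficient of $\delta_d$ is therefore $1$ for a near item. For a far item it is $0$, $-p_1/p_0$ or $-p_0/p_1$. By (5),
$$p_0\hat\tau^0-p_1\hat\tau^1=F(m)+(p_0\tau^0_*-p_1\tau^1_*)+\sum_{d\text{ far}}g_d\delta_d,\qquad g_d\in\{1,1/p_0,1/p_1\}.$$
After centering, the second term has expected absolute value at most $\sqrt{2w}/p$. The third has at most $2\mathbb E\Phi_m/p\le4\mathcal I/(pw)$. ∎

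## Appendix B. Proofs of Theorems 1 and 2

Let $m\in[n/4,3n/4]$. Under the half rotation, $F(m)$ is a sum of $2\min(m,n-m)\ge n/2$ independent terms $\pm(Z_d-p_1)$. Its variance satisfies $\sigma^2\ge pn/4\ge1$, and $\mathbb EF(m)^4\le\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives
$$\mathbb E|F(m)|\ge\sigma/2\ge c_1\sqrt n,\qquad c_1=\sqrt p/4.\tag{6}$$

**Proof of Theorem 1.** Summing (5) over cutoffs gives
$$\frac{c_1n^{3/2}}2\le\sum_m\mathbb E|F(m)|\le\sum_d\mathbb E|R(d)-R_*(d)|\le n\sqrt{\mathcal I}.$$
Hence $\mathcal I\ge cn$.

Now suppose that $\mathcal I\le cn^{3/2}$ for a small enough $c$, and take $w=\lceil16\mathcal I/(pc_1\sqrt n)\rceil$. Then $w\le C\mathcal I/\sqrt n$ and $w\le n/4$, and Lemma 1 gives $\mathbb E|\xi-\mathbb E\xi|\le c_1\sqrt n/2$. Centering the identity in that lemma and using (6), we get
$$p_0\operatorname{sd}(\hat\tau^0)+p_1\operatorname{sd}(\hat\tau^1)\ge c_1\sqrt n/2 .$$
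So one of the two readout differences has variance at least $c_1^2n/4$. Its variance estimate is always at most $2w/p^2$, which gives $\kappa\mathcal I\ge cn^{3/2}$.

If instead $\mathcal I>cn^{3/2}$, the same inequality follows from $\kappa\ge1$. ∎

**Proof of Theorem 2.** Choose integers $w=o(n)$ with $\mathcal I/w=o(\sqrt n)$, and apply Lemma 1. Then $\mathbb E|\xi-\mathbb E\xi|=o(\sqrt n)$.

Fix an integer $q\ge1$, and consider the utilities
$$u_i=(1-i/q)\mathbf 1_{S_0}+(i/q)\mathbf 1_{S_1},\qquad i=0,\dots,q.$$
The readout difference for $u_i$ is $(1-i/q)\hat\tau^0+(i/q)\hat\tau^1$, and its variance estimate is at most $4w/p^2$. Let $E_i$ be the event that its interval covers $\tau^\circ(m,u_i)$.

Suppose that $E_i$ and $E_{i'}$ both occur, with $i\ne i'$. Solving two linear equations places $\hat\tau^0$ and $\hat\tau^1$ within $Cqz\sqrt w$ of non-random numbers. Thus $F(m)+\xi-\mathbb E\xi$ lies in a non-random interval of length $o(\sqrt n)$. This has probability $o(1)$, by Markov's inequality for $\xi-\mathbb E\xi$ and the central limit theorem for $F(m)$.

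Bonferroni's inequality now gives $\sum_i\mathbb P(E_i)\le1+o(1)$. Hence some $E_i$ has probability at most $1/(q+1)+o(1)$. Since $q$ is arbitrary, the theorem follows. ∎

## Appendix C. Proof of Theorem 3

Inequalities between vectors are entrywise. For a function $g$ of the assignment, let $\Delta_eg$ be its value at $Z_e=1$ minus its value at $Z_e=0$.

Since $\sqrt\lambda/2<2^J\le\sqrt\lambda$, the parameters satisfy
$$\sqrt n\le\ell\le2\sqrt{n\lambda},\qquad G_J/\ell=o(1),\qquad\sum_t\eta_t=o(1).$$
In particular, $U_B\le2\pi_B$. Also $\pi_B\ge n^{-3}\mathbf 1$. By (1),
$$\mathbb P(2\|F\|>G_t)\le4\exp(-2^{t+1}),\qquad\mathbb P(\text{irregular})\le4e^{-\sqrt\lambda}\le n^{-30}.\tag{7}$$
We say that the assignment is *$e$-regular* if it is regular for both values of $Z_e$. This fails with probability at most $n^{-30}/p$.

### C.1 The Decomposition of Excess Demand

**Lemma 2.**

(a) *Each $\psi_t$ has mean zero, vanishes at $0$ and $n$, and is linear on level-$t$ blocks. Moreover, $\sum_t\psi_t=F$ on $\Lambda_J$.*

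(b) *Always $|\psi_t|\le Cn$. For a regular assignment, $-2G_t\le\psi_t\le2G_J$.*

(c) *Always $|\Delta_e\psi_t|\le2$. Let $t\ge1$ and $b\in\Lambda_t$. If $e$ has no potential claim in $(b-L_t,b+L_t]$, and $2\|F\|\le G_{t-1}$ for both values of $Z_e$, then $\Delta_e\psi_t(b)=0$.*

*Proof.* Part (a) follows by telescoping, since $\mathbb EF=0$ and every $f_t$ vanishes at $0$ and $n$.

For (b), induction gives $|f_t|\le\|F\|\le n$. By (1), $|\mathbb E(f_t-f_{t-1})|\le4\sqrt n=G_0$. For a regular assignment, $|f_t-f_{t-1}|\le2\|F\|\le G_J$. For $t<J$, the definition also gives $f_t-f_{t-1}\ge-G_t$. These bounds imply (b).

For (c), we have $\Delta_eF(s)=\mathbf 1\{R_1(e)\le s\}-\mathbf 1\{R_0(e)\le s\}$. Taking maxima and interpolating preserve the bound $|\Delta_ef_t|\le1$, so $|\Delta_e\psi_t|\le2$.

If $2\|F\|\le G_{t-1}$, then $f_{t-1}=F$ on $\Lambda_{t-1}$ and $f_t=F$ on $\Lambda_t$. So $(f_t-f_{t-1})(b)$ is zero for $b\in\Lambda_{t-1}$. For the other $b\in\Lambda_t$, it equals $F(b)-\frac12F(b-L_t)-\frac12F(b+L_t)$. Under the hypothesis on $e$, the function $\Delta_eF$ is constant on $[b-L_t,b+L_t]$, which proves the last assertion. ∎

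### C.2 The Cell Distributions

**Lemma 3.** *Each $\rho_B$ is a probability vector that depends on $Z$ only through the values of $F$ on $\Lambda_J$. Moreover,*
$$\rho_B\ge\pi_B/3,\qquad\sum_B\ell\nu_B\rho_B=\mathbf 1,\qquad\mathbb E[\nu_B\rho_B]=\pi_B,\qquad\mathbb E|\Delta_e\rho_B|\le C\pi_B/\sqrt n .$$

*Proof.* The number $\nu_B-1$ is the increment of $F$ across $B$ divided by $\ell$. The statement about dependence is then immediate from the definitions.

Each level-$t$ block occurs exactly twice among the predecessors and successors of level-$t$ blocks. Hence $\sum_B\ell\pi_B=\mathbf 1$. By (3) and Lemma 2(a), $\Gamma_B$ has total mass $\nu_B$ and mean $\pi_B$.

Fix a spot $s$ in a cell $A$, and let $b_t$ now refer to $A$. Using $\psi_t(0)=\psi_t(n)=0$, we find
$$\sum_B\ell\,\Gamma_B(s)=1+(\nu_A-1)+\sum_t\frac{\psi_t(b_t-L_t)-\psi_t(b_t)}{L_t}=1 .$$
The second equality holds because the last sum is minus the slope of $\sum_t\psi_t$ on $A$, and that slope is $\nu_A-1$.

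The vector $\omega$ is a probability vector, since $\nu_B\le2$ and $\sum_B\ell\nu_B=n$. Its definition gives $\sum_B\ell\nu_B\rho'_B=\mathbf 1$. Thus each $D_B$ has mass zero, and $\sum_BD_B=0$. By (7) and Lemma 2(b), $|D_B|\le n^{-25}\pi_B$. It follows that $\rho_B$ has mass one and $\sum_B\ell\nu_B\rho_B=\mathbf 1$. The choice of $D_B$ gives $\mathbb E[\nu_B\rho_B]=\mathbb E\Gamma_B=\pi_B$.

For a regular assignment,
$$|\nu_B-1|+\sum_t|\psi_t(b_t)|/L_t\le CG_J/\ell=o(1).\tag{8}$$
The total coefficient of $U_B$ in (3) is therefore $1-o(1)$. The total coefficient of $U_{B_t^+}$ lies between $\eta_t/2$ and $C\eta_tG_J/G_0$. Consequently,
$$\pi_B/2\le\Gamma_B\le C(G_J/G_0)\pi_B,$$
and so $\rho_B\ge\pi_B/3$. For an irregular assignment, $\rho_B\ge\pi_B/2$.

Finally, suppose that the assignment is $e$-regular. Since $1/L_t\le\eta_t/\sqrt n$ and $\ell\ge\sqrt n$, we have
$$|\Delta_e\Gamma_B|\le\frac{U_B}\ell+\sum_t\frac2{L_t}\big(U_{B_t^+}+U_B\big)\le\frac{C\pi_B}{\sqrt n}.$$
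Also $|\Delta_e(1/\nu_B)|\le C/\ell$ and $G_J/(G_0\ell)\le1/\sqrt n$. Hence $|\Delta_e\rho_B|\le C\pi_B/\sqrt n$. The remaining assignments contribute at most $n^{-27}\pi_B/p$ to the expectation. ∎

### C.3 Consistency, Monotonicity and Inaccuracy

A cell $B$ contains $2\ell$ potential claims, and $\sum_{x\in B}p_x=\ell$. Lemma 3 gives
$$\sum_{x\in B}p_x\,\mathbb E[\rho_B\mid x\text{ active}]=\mathbb E[\ell\nu_B\rho_B]=\ell\pi_B,\qquad\text{so}\qquad\sum_{x\in B}p_x\beta_x=0 .$$
Thus $\pi_B$ is a weighted average of the vectors $\mathbb E[\rho_B\mid x\text{ active}]$. By Lemma 3, each of these is within $C\pi_B/\sqrt n$ of $\mathbb E\rho_B$. Hence
$$|\beta_x|\le C\pi_B/\sqrt n,\qquad M_x\ge\pi_B/4.\tag{9}$$
Each $\beta_x$ has mass zero, and the corrections in (4) cancel when summed over the active claims of a cell. The rows $M_x$ therefore form a doubly stochastic matrix.

If both potential claims $x,x'$ of an item $d$ lie in $B$, then $Z_d$ does not affect $F$ on $\Lambda_J$. In that case $\beta_x=\beta_{x'}$. Claims of other items are active independently of $x$. It follows that
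$$\mathbb E[M_x\mid x\text{ active}]=(\pi_B-\beta_x)+\frac1\ell\sum_{x'\in B}p_{x'}(\beta_x-\beta_{x'})=\pi_B .$$
This proves consistency. Each component of the mixture (2) is stochastically non-decreasing as $B$ moves down the list, and the weights do not depend on $B$. This proves monotonicity.

For $j\in B$,
$$\sum_s\pi_B(s)(s-j)^2\le\ell^2+\sum_t2\eta_t(2L_t)^2+1\le Cw\sqrt n .$$
Hence $\mathcal I\le Cn^{3/2}/K$.

### C.4 Variance Inflation

Fix $m$ and $u$, and put $\mu_B=\pi_B([m])\ge n^{-3}$. For $x=(d,k)$ in cell $B$, put
$$y_x=M_x([m]),\qquad v_x=(2k-1)u(d)/p_k .$$
Then $a_x=|v_x|\mu_B$ and $\hat\tau=\sum_{x\text{ active}}v_xy_x$. By (9),
$$\hat V\ge\frac1{16}\sum_{x\text{ active}}a_x^2,\qquad\mathbb E\hat V\ge\frac p{16}\|a\|_2^2.\tag{10}$$
We bound the variance by the Efron–Stein inequality, which gives $\operatorname{Var}\hat\tau\le\sum_e\mathbb E(\Delta_e\hat\tau)^2$.

**The effect of one assignment.** By (3),
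$$\Gamma_B([m])=\mu_B+(\nu_B-1)U_B([m])-\sum_t\frac{\psi_t(b_t)}{L_t}\gamma_{B,t}.$$
Here $\gamma_{B,t}=U_B([m])-U_{B_t^+}([m])$ if $b_t<n$, and $\gamma_{B,t}=0$ if $b_t=n$. Because $B_t^+$ lies below $B$ in the first case,
$$0\le\gamma_{B,t}\le U_B([m])\le2\mu_B .$$
This is where the use of downward moves matters. Together with (8) and (9), it gives $\Gamma_B([m])\le C\mu_B$ and $y_x\le C\mu_B$ for regular assignments.

Let $H_t=(m-2L_t,m+2L_t]$. If $\gamma_{B,t}\ne0$, then $\min B\le m<b_t+L_t$, and so
$$B\subset(b_t-L_t,b_t+L_t]\subset H_t .$$

Let $\chi_{e,t}$ indicate that $e$ has a potential claim in $H_t$. Let $\zeta_{e,0}=1$. For $t\ge1$, let $\zeta_{e,t}$ indicate that $2\|F\|>G_{t-1}$ for at least one value of $Z_e$. By (7), $\mathbb E\zeta_{e,t}\le(4/p)\exp(-2^t)$ for all $t\ge0$.

Suppose that the assignment is $e$-regular, and let $x\in B$ be a claim of another item. The number $\nu_B$ and the correction in (4) depend on $Z_e$ only if $e$ has a potential claim in $B$. Lemma 2(c) and (9) therefore give
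$$|\Delta_ey_x|\le C\mu_B\Big(\frac{\mathbf 1\{e\text{ has a potential claim in }B\}}{\ell}+\sum_t\frac{\mathbf 1\{B\subset H_t\}(\chi_{e,t}+\zeta_{e,t})}{L_t}\Big).$$
Write $B(x)$ for the cell of $x$, and put $s_t=L_t^{-1}\sum_{x\in H_t}a_x$. Summing over claims, we obtain $|\Delta_e\hat\tau|\le C(P_e+Q_e+N_e)$, where
$$P_e=\sum_{x\in\{(e,0),(e,1)\}}\Big(a_x+\frac1\ell\sum_{x'\in B(x)}a_{x'}\Big),\qquad Q_e=\sum_t\chi_{e,t}s_t,\qquad N_e=\sum_t\zeta_{e,t}s_t .$$

**The terms $P_e$.** Each cell contains $2\ell$ potential claims. The Cauchy–Schwarz inequality gives $\sum_eP_e^2\le C\|a\|_2^2$.

**The terms $Q_e$.** Put $\alpha_t=s_t\sqrt{L_t}$. The intervals $H_t$ are nested, and $H_t$ contains at most $8L_t$ potential claims. Hence
$$\sum_eQ_e^2\le8\sum_{t,t'}s_ts_{t'}\min(L_t,L_{t'})=8\sum_{t,t'}2^{-|t-t'|/2}\alpha_t\alpha_{t'}\le C\sum_t\alpha_t^2 .$$
Let $A_t$ be the Euclidean norm of $a$ restricted to claims in $H_t\setminus H_{t+1}$, where $H_{J+1}=\varnothing$. Cauchy–Schwarz gives $\alpha_t\le C\sum_{t'\ge t}2^{-(t'-t)/2}A_{t'}$. By Young's convolution inequality,
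$$\sum_t\alpha_t^2\le C\sum_tA_t^2\le C\|a\|_2^2 .$$

**The terms $N_e$.** Cauchy–Schwarz gives $s_t^2\le8\|a\|_2^2/L_t$. By Minkowski's inequality,
$$\Big(\sum_e\mathbb EN_e^2\Big)^{1/2}\le C\sum_t\Big(\frac{n\,2^t\exp(-2^t)}{w}\Big)^{1/2}\|a\|_2\le C\sqrt{n/w}\,\|a\|_2 .$$

**Assignments that are not $e$-regular.** We always have $|\Delta_e\hat\tau|\le2\sum_x|v_x|\le Cn^{7/2}\|a\|_2$. These assignments therefore contribute at most $Cn^{-22}\|a\|_2^2$ to the Efron–Stein sum.

Altogether,
$$\operatorname{Var}\hat\tau\le C(n/w)\|a\|_2^2\le CK\|a\|_2^2.\tag{11}$$
With (10), this proves $\kappa\le CK$.

For part 3, we may assume that $a\ne0$. The sum $\sum_{x\text{ active}}a_x^2$ has one independent term for each item. Its mean is at least $p\|a\|_2^2$, and its variance is at most $\sum_xa_x^4\le\epsilon\|a\|_2^4$. By Chebyshev's inequality and (10), $\hat V\ge p\|a\|_2^2/32$ with probability at least $1-4\epsilon/p^2$. A second application of Chebyshev's inequality, using (11), completes the proof. ∎

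## Appendix D. Proof of Proposition 1

The items with $u(d)=1$ have control ranks in $[1,r]$ or in $(n-r,n]$, with $r$ items in each range. Each spot is claimed at most twice, and $2r\le m$. So when these items are in control, those in the first range are always displayed and those in the second never are. The control readout thus has mean $r$, and it equals $r(1+o_P(1))$ by the law of large numbers.

For the half rotation, the tie-breaking rule of Wang and Ba (2023, Theorem 2) puts the control item first with probability $p_1$ at spots $j\le m$. It does so with probability $p_0$ at spots $j>m$. Both this rule and the half rotation are invariant under the reflection $s\mapsto n+1-s$. Therefore
$$\pi^1_j([m])+\pi^1_{n+1-j}([m])=1 .$$
Summing over the symmetric window $(m-r,m+r]$ shows that the treatment readout also has mean $r$. Hence $\mathbb E\hat\tau=0$.

An item claiming a spot $j$ in this window is placed at $j+F(j-1)$ or $j+F(j-1)+1$, and $|F(j-1)-F(m)|\le r$. If $F(m)>3r$, no such item is displayed in any session. If $F(m)<-3r$, all of them are displayed in every session. Since $r=o(\sqrt n)$, the central limit theorem shows that each of these two events has probability tending to $1/2$.

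The treatment readout is $0$ on the first event and $2r(1+o_P(1))$ on the second. Thus $\hat\tau=-r(1+o_P(1))$ on the first and $\hat\tau=r(1+o_P(1))$ on the second. Since $\hat V\le2r/p^2$ and $r\to\infty$, the proposition follows. ∎
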